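# A Sharp Sparsity Threshold for the Stability of Sequential and Parallel Coordinate Ascent Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pati (2026) gave a condition for local stability of sequential coordinate ascent in spike-and-slab regression. That work leaves open both the case of coefficients near the selection boundary and the role of sparsity. We show that under a Gaussian design the two questions lead to one phase transition. It is governed by a normalized count $\kappa$ of borderline coefficients and occurs at $\kappa_*=2(1-\cos x_*)\approx2.638$, where $x_*=2\sin x_*$. Below $\kappa_*$ the fixed point is unique, and the sequential and parallel Jacobians have the same explicit limiting spectral radius, which is less than one. Above $\kappa_*$ there is a fixed point at which both spectral radii are at least $1-n^{-c}$, and no reproducible estimator can locate a well-conditioned fixed point. A uniform contraction guarantee without a signal-strength condition therefore holds up to an explicit multiple of $n/\log^{3/2}n$ nonzero coefficients, and no further.

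**Keywords:** Bayesian; coordinate ascent; lower bound; phase transition; regression; sparsity; variational inference

## 1 Introduction

Mean-field approximation with a spike-and-slab prior is a standard method for Bayesian variable selection (Carbonetto and Stephens, 2012), and much is known about its statistical accuracy (Ray and Szabó, 2022). Less is known about its computation by coordinate ascent variational inference (CAVI). General convergence theorems rest on log-concavity or on contraction conditions (Arnese and Lacker, 2024; Bhattacharya et al., 2025; Caprio et al., 2026). For regression, Mukherjee and Sen (2021) study the leading-order accuracy of the approximation, and Qiu (2023) obtains exact asymptotics when the variational problem is convex. Ghorbani et al. (2018) find an instability of mean-field inference in topic models.

The closest work is Pati (2026), who compares a sequential and a parallel scheme through their Jacobians at a fixed point. The sequential scheme is shown to be stable under an assumption designed for coefficients that are very small or large. The parallel scheme is shown to be unstable when all coefficients are large and their number is a sufficiently large fraction of $n$. Remark 1 of that paper sets intermediate coefficients aside, and its discussion poses the effect of sparsity as an open problem.

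In this article we find how far a contraction guarantee extends when the sizes of the coefficients are not restricted in this way. We obtain the critical sparsity with its constant, the exact local rate below it, and a polynomial lower bound above it. The critical sparsity is smaller, by a factor of order $\log^{1/2}n$, than the usual scale $n/\log p$ of sparse estimation. It is the same for the two schemes.

Several ideas come from spin glass theory. The equation for $\kappa_*$ is an analogue of the condition of de Almeida and Thouless (1978); see Bray et al. (1986) for naive mean-field equations. The positive result follows the strategy of proving that a landscape is trivial by counting its critical points (Fyodorov, 2004; Ben Arous et al., 2024; Huang and Sellke, 2023). Fan et al. (2021) used such counts in variational inference. The lower bound borrows from Huang and Sellke (2025) the idea of following a stable optimum across positively correlated instances. We combine it with an exchangeable pair (Stein, 1986) to obtain a pathwise form of Gaussian integration by parts.

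## 2 Coordinate ascent for spike-and-slab regression

Let $Y=X\beta+\epsilon$ with $X\in\mathbb R^{n\times p}$ and $\epsilon\sim \mathrm N(0,I_n)$. The coefficients have independent priors $(1-\pi)\delta_0+\pi \mathrm N(0,\tau^{-1})$. The variational factors are $(1-\alpha_j)\delta_0+\alpha_j\mathrm N(\mu_j,a_j^{-1})$, where $a_j=\|X_j\|^2+\tau$.

Put $D=\mathrm{diag}(a_j)$, $z=D^{1/2}\mu$ and $h=D^{-1/2}X^\top Y$. Let $L$ be the strictly lower triangular part of $D^{-1/2}X^\top XD^{-1/2}$, and let $A=L+L^\top$. The inclusion probabilities satisfy
$$
\mathrm{logit}\,\alpha_j(z_j)=\frac{z_j^2-t_j^2}{2},\qquad t_j^2=t^2+\log\frac{a_j}n,\qquad t^2=2\log\frac{1-\pi}{\pi}+\log\frac n\tau .
$$
Thus $t$ is the selection boundary on the scale of $z$. Write
$$
\eta_j(z_j)=z_j\alpha_j(z_j),\qquad w_j=\eta_j'(z_j)=\alpha_j+z_j^2\alpha_j(1-\alpha_j),
$$
and set $D_\alpha=\mathrm{diag}(\alpha_j)$ and $W=\mathrm{diag}(w_j)$.

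### 2.1 The sequential scheme

The sequential scheme of Pati (2026) holds the inclusion probabilities fixed during a sweep. In our coordinates it is
$$
(I+LD_{\alpha^{(k)}})z^{(k+1)}=h-L^\top\eta(z^{(k)}).
$$
Its fixed points solve
$$
z+A\eta(z)=h. \tag{2.1}
$$
Differentiating at a fixed point gives $J_{\rm seq}=I-(I+LD_\alpha)^{-1}(I+AW)$.

### 2.2 The parallel scheme

The parallel scheme is $z^{(k+1)}=h-A\eta(z^{(k)})$. It has the same fixed points, and $J_{\rm par}=-AW$. Passing from $\mu$ to $z$ changes neither spectral radius, which we denote by $\rho$.

At a fixed point define
$$
H=W^{1/2}AW^{1/2},\qquad \mathrm{gap}(z)=\lambda_{\min}(I+H).
$$
As a function of the scaled posterior means $\eta(z)$, the negative evidence lower bound (ELBO) has Hessian $W^{-1}+A$. The gap is therefore a normalized curvature of the objective and does not depend on the algorithm.

## 3 A running example

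Let $X$ have independent $\mathrm N(0,1)$ entries. Let $s$ coefficients equal $t/\sqrt n$, and let the rest vanish.

The following heuristic identifies the relevant scale. Each nonzero coefficient has $z_j\approx t+\mathrm N(0,1)$. About $s/t$ of these scores fall within $1/t$ of the boundary, where $\alpha_j$ is away from $0$ and $1$ and $w_j\asymp t^2$. So $H$ resembles a symmetric random matrix of dimension $s/t$ with entries of size $t^2/\sqrt n$. Its norm is of order one when $s\asymp n/t^3$.

The heuristic cannot give the constant, because the borderline coordinates influence one another and $W$ depends on $A$. Assumption 1 of Pati (2026) does not apply either. It forces $z_j^4(1-\alpha_j)^2\le\alpha_j^{-1}-1$ for every $j$, which fails as soon as one $\alpha_j$ is near $1/2$.

## 4 Local stability analysis

Let $\phi$ be the standard normal density. We write *whp* for "with probability tending to one".

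**Assumption 1.** The entries of $X$ are independent $\mathrm N(0,1)$ and independent of $\epsilon$. The ratio $p/n$ has a limit in $(0,1)$, $\tau$ is fixed, and $\pi\asymp p^{-A_0}$ for some $A_0>1/2$. The vector $\beta$ is deterministic, satisfies $\|\beta\|_\infty=O(1)$, and has $O(n/t^3)$ nonzero entries. Finally,
$$
\frac{t^3}{n}\sum_{j:\beta_j\ne0}\phi\big(\sqrt n|\beta_j|-t\big)\longrightarrow\kappa\in[0,\infty).
$$

The last limit always exists along a subsequence. Put $V(\alpha)=\alpha(1-\alpha)$. For $b=2(1-\cos x)\in(0,4)$ with $0<x<\pi$, an elementary integration gives
$$
\Theta(b):=\int_0^1\frac{bV}{1-bV}\,d\alpha=\frac{x}{\sin x}-1 .
$$
This function increases from $0$ to $\infty$. Define $\kappa_*$ by $\Theta(\kappa_*)=1$, which corresponds to $x=2\sin x$. For $\kappa<\kappa_*$ define $r(\kappa)\ge0$ by
$$
r(\kappa)^2=\min_{0<b<4}R_\kappa(b),\qquad 
R_\kappa(b)=\frac\kappa b\int_0^1\frac{1-\kappa V}{1-bV}\,d\alpha=1-\Big(1-\frac\kappa b\Big)\Big(1-\frac{\kappa\Theta(b)}b\Big).
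$$
Taking $b=\kappa_*$ shows that $r(\kappa)^2\le1-(1-\kappa/\kappa_*)^2<1$.

**Theorem 1.** *Under Assumption 1 with $\kappa<\kappa_*$, equation (2.1) whp has exactly one solution. At this solution, $\rho(J_{\rm seq})$ and $\rho(J_{\rm par})$ both converge in probability to $r(\kappa)$.*

The next theorem shows that $\kappa_*$ cannot be increased. Its second part uses a slightly perturbed response,
$$
Y'=X\beta+\epsilon',\qquad \epsilon'=(1-n^{-2/3})^{1/2}\epsilon+n^{-1/3}\epsilon'',
$$
where $\epsilon''$ is an independent copy of $\epsilon$.

**Theorem 2.** *Under Assumption 1 with $\kappa>\kappa_*$, there is $c_0>0$, depending only on $A_0$, for which the following hold.*

*(i) Whp there is a fixed point with $\mathrm{gap}(z)\le n^{-c_0}$ and*
$$
\min\{\rho(J_{\rm seq}),\rho(J_{\rm par})\}\ge1-n^{-c_0/2}.
$$

*(ii) Let $n^{-c_0}\le\gamma_n\le1$. Let $\hat z$ be any measurable estimator that is reproducible, in the sense that $\|\hat z(X,Y)-\hat z(X,Y')\|_\infty\le\gamma_nt^{-6}$ whp. Then whp no fixed point $z$ satisfies both $\mathrm{gap}(z)\ge\gamma_n$ and $\|z-\hat z(X,Y)\|_\infty\le\gamma_nt^{-6}$.*

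**Remark 1 (The critical sparsity).** Put
$$
s_*=\frac{\kappa_*}{\phi(0)}\frac n{t^3}\approx\frac{6.61\,n}{\{(2A_0+1)\log n\}^{3/2}},
$$
and fix $\delta\in(0,1)$. Every bounded signal with at most $(1-\delta)s_*$ nonzero entries has $\kappa\le(1-\delta)\kappa_*$ along subsequences. Whp it has a unique fixed point, with both spectral radii at most $(1-\delta^2)^{1/2}+o(1)$. The running example with $s=\lceil(1+\delta)s_*\rceil$ has $\kappa=(1+\delta)\kappa_*$, so Theorem 2 applies to it.

**Remark 2 (Choosing a better fixed point).** Part (ii) applies to any rule for choosing a fixed point, including the ELBO maximizer and the limit of any convergent version of CAVI. Above $\kappa_*$, a rule whose gap stays bounded below with nonvanishing probability cannot be reproducible. Below $\kappa_*$, the unique fixed point has both properties, by Theorem 1 and Step 1 of Appendix B. So part (ii) is also sharp.

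## 5 Numerical values of the local rate

The table evaluates the formula for $r(\kappa)$. It is not a simulation.

| $\kappa$ | 0.25 | 0.5 | 1 | 1.5 | 2 | 2.5 |
|---|---|---|---|---|---|---|
| $r(\kappa)$ | 0.42 | 0.58 | 0.78 | 0.90 | 0.97 | 0.999 |

The rate tends to one as $\kappa\uparrow\kappa_*$. Large coefficients contribute nothing to $\kappa$. If the borderline coefficients of the running example are replaced by ones, both spectral radii tend to zero at the same sparsity.

## 6 Discussion

At sparsity of order $n/\log^{3/2}n$, local stability is decided by the coefficients near the selection boundary. Both schemes update the inclusion probabilities simultaneously, which explains their common rate. A sweep that refreshes each $\alpha_j$ immediately has a different Jacobian, and we have not computed its rate. The statements about uniqueness and the gap apply to it unchanged.

Theorem 2 shows that some fixed point is either unstable or has a local relaxation time at least polynomial in $n$. It does not decide between these cases, and it does not count the fixed points. Those questions, the case $\kappa=\kappa_*$, and designs with $p\ge n$ remain open.

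## Appendix: notation

Constants $c,C>0$ do not depend on $n$. Since $t^2\sim(2A_0+1)\log n$, every fixed power of $t$ is $n^{o(1)}$. Put $N=n/t^4$. Enlarge the support of $\beta$ to a deterministic set $S$ of size $s\asymp n/t^3=Nt$. Including the added indices in the sum defining $\kappa$ does not change its limit. Write
$$
\bar X=X/\sqrt n,\quad \bar A=\bar X^\top\bar X-I,\quad\theta=\sqrt n\beta,\quad\vartheta=D^{1/2}\beta,\quad\xi^0=D^{-1/2}X^\top\epsilon .
$$
Given $X$, the vector $\xi^0$ is $\mathrm N(0,\Sigma)$ with $\Sigma=I+A-\tau D^{-1}$. For a fixed point put $\xi=z-\vartheta$, $u=\eta(z)-\vartheta$, $d=\xi-u$ and $v_j=w_j/t^2$. Then (2.1) becomes
$$
\xi=\xi^0-Au-\tau D^{-1}\vartheta,\qquad\|\tau D^{-1}\vartheta\|\le C. \tag{1}
$$

The vector $Z=X^\top\epsilon/\|\epsilon\|$ is exactly $\mathrm N(0,I_p)$. Standard Gaussian bounds (Vershynin, 2018) give, whp,
$$
\begin{gathered}
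\max_j|a_j/n-1|\le n^{-2/5},\quad\|\bar X\|\le3,\quad I+A\succeq cI,\quad\|A-\bar A\|\le Cn^{-2/5},\\
\|A_{UU}\|^2\le C|U|\log(ep/|U|)/n\ \text{ for all } U,\quad\|\xi^0-Z\|_\infty\le n^{-1/3},\quad\|\xi^0\|_\infty\le(1-2c_1)t .
\end{gathered}\tag{2}
$$
Here $c_1\in(0,1/5)$ depends only on $A_0$. The last bound uses $A_0>1/2$.

Since $z_j^2=t_j^2+2\,\mathrm{logit}\,\alpha_j$, uniformly in $z_j$,
$$
|d_j|\le Ct,\quad\alpha_j\le w_j\le t^2,\quad|\eta_j''|\le Ct^3,\quad v_j=V(\alpha_j)+O(t^{-2}). \tag{3}
$$

For continuous $\psi$ on $[0,1]$, define
$$
f_j(z)=t^{-1}\int_0^z\{w_j(y)-\alpha_j(y)\}\,\psi\{\alpha_j(y)\}\,dy .
$$
We have $(w_j-\alpha_j)\,dy=y\,d\alpha_j$, and $d\alpha_j$ has exponential tails at scale $1/t$ around $\pm t$. Hence $|f_j|\le C$ and, for each fixed $\delta>0$,
$$
f_j(z)=\mathrm{sgn}(z)1\{|z|>t\}\int_0^1\psi+o(1)\quad\text{uniformly on }\big||z|-t\big|\ge\delta. \tag{4}
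$$
The same substitution shows that, if $v_j$ and $\alpha_j$ are evaluated at $\theta_j+Z_j$ with $t$ in place of $t_j$, then
$$
N^{-1}\sum_{j\in S}\mathbb E\{v_j\psi(\alpha_j)\}\to\kappa\int_0^1\psi. \tag{5}
$$
Each expectation is $O(1/t)$ whatever the value of $\theta_j$. So (5) is unaffected by adding or altering $o(s)$ coordinates.

## A Proof of Theorem 1

Fix $\delta>0$, a continuous $\psi$, and a minimizer $b$ of $R_\kappa$. Put
$$
r=r(\kappa),\qquad\psi_0=(1-bV)^{-1},\qquad M(\psi)=\kappa\int_0^1(1-\kappa V)\psi,
$$
so that $M(\psi_0)=br^2$. We show by a first moment bound that every fixed point has $N^{-1}\sum v_j\psi(\alpha_j)\approx M(\psi)$ and $\|H\|\le r+o(1)$. The lemmas used are in Appendix C.

**Step 1: reduction to finitely many simpler systems.** Let $z$ be a fixed point, let $U$ be its set from Lemma 1, and put $q=|U|$ and $\xi^*=\xi_U$. At most $n^{3/4}$ indices of $U$ have $|\xi_j^*|>n^{1/8}$. At those indices let $\theta_j'$ be $\vartheta_j$ rounded to the grid $n^{-1}\mathbb Z$. Elsewhere let $\theta_j'=\theta_j$. The pair $(U,\theta')$ belongs to a deterministic family of size
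$$
\exp\{O(st^{-3}\log^2t+n^{3/4}\log n)\}=e^{o(N)}.
$$

For such a pair and $\xi\in\mathbb R^U$, evaluate $\alpha_j,w_j,v_j,d_j$ at $\theta_j'+\xi_j$, with $t$ in place of $t_j$. This convention holds through Step 4. Set $u=\xi-d$ and
$$
F(\xi)=\xi-\bar X_U^\top\epsilon+\bar A_{UU}u,\qquad H(\xi)=W^{1/2}\bar A_{UU}W^{1/2}.
$$

At $\xi^*$, the new values of $\alpha_j,w_j,d_j$ are within $n^{-1/5}$ of the true ones. Indeed, either $|\theta_j'-\vartheta_j|\le n^{-1/4}$, or else $|\theta_j|>n^{1/7}$ and $|\xi_j^*|\le n^{1/8}$. In the second case both triples equal $(1,1,0)$ up to a superpolynomially small error.

By (1), (2) and Lemma 1(a), with $c_2=c_1/3$,
$$
\|F(\xi^*)\|\le n^{1/2-2c_2},\qquad\|H-H(\xi^*)\oplus0\|=o(1).
$$
Let $\mathcal C$ be the cube $\|\xi-\xi^*\|_\infty\le n^{-c_2/2}$. By Lemma 1(b,d), it lies in a deterministic set
$$
\mathcal T=\{\xi:\ |\,\|\xi\|^2-s|\le o(s),\ \ |\xi^\top u-\kappa Nt^2|\le o(Nt^2)\},
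$$
where the two error sequences are fixed once and for all. On $\mathcal T$ we have $\|u\|^2\le Cst^2$.

**Step 2: a fixed point contributes volume.** Put $\zeta=1+\mathrm it^{-3/4}$, $\varrho=n^{1/2-c_2}$ and $Q(\xi)=(W+t^{-20}I)^{1/2}$. Let $B_\varrho$ be the ball of radius $\varrho$ in $\mathbb R^q$, and define
$$
\mathcal K(\xi)=1\{\|Q(\xi)F(\xi)\|\le\varrho\}\,\frac{\det Q(\xi)}{\mathrm{vol}(B_\varrho)}.
$$
With $Q$, $W$ and $H$ evaluated at $\xi^*$, consider the ellipsoid
$$
\{\Delta\in\mathbb R^q:\ \|(\zeta+H)Q\Delta\|\le(1-t^{-2})\varrho\}.
$$
Its volume is $e^{-o(N)}\mathrm{vol}(B_\varrho)/\{|\det(\zeta+H)|\det Q\}$. It is the image of $B_\varrho$ under a linear map of norm at most $t^{11}$. The coordinates of a uniform point are therefore sub-Gaussian at scale $t^{11}\varrho/\sqrt q$, and at least half of the ellipsoid has $\xi^*+\Delta\in\mathcal C$.

The derivative of $F$ is $I+\bar A_{UU}W$, and
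$$
Q(I+\bar A_{UU}W)Q^{-1}=I+H+O(t^{-9}).
$$
For $\Delta$ in this half, Taylor's formula and (3) give
$$
\|QF(\xi^*+\Delta)\|\le\|(I+H)Q\Delta\|+O(t^{-8}\varrho)\le(1-t^{-2}/2)\varrho .
$$
On $\mathcal C$, both $Q(\xi)Q^{-1}-I$ and $H(\xi)-H(\xi^*)$ are $O(n^{-c})$. So the indicator in $\mathcal K$ equals one at these points, and the two determinants vary by factors $e^{o(N)}$. Lemma 4 gives a deterministic function $\Gamma(\xi)\ge e^{-o(N)}|\det\{\zeta+H(\xi)\}|$. Hence, whp, every fixed point satisfies
$$
\int_{\mathcal C}\mathcal K(\xi)\Gamma(\xi)\,d\xi\ge e^{-o(N)}. \tag{6}
$$

**Step 3: the expectation of $\mathcal K$.** Fix $(U,\theta')$ and $\xi\in\mathcal T$. Put
$$
\hat\epsilon=\epsilon-\bar X_Uu,\quad\sigma^2=1+\frac{\|u\|^2}n=1+O(1/t),\quad\Omega=I-\frac{uu^\top}{n\sigma^2},\quad\nu=\frac{\|\hat\epsilon\|^2}{n\sigma^2}\sim\frac{\chi_n^2}n .
$$
Then $F(\xi)=d-\bar X_U^\top\hat\epsilon$. Regressing each row of $\bar X_U$ on the corresponding entry of $\hat\epsilon$ shows that
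$$
\bar X_U^\top\hat\epsilon\mid\hat\epsilon\ \sim\ \mathrm N(-\nu u,\ \nu\sigma^2\Omega),\qquad\Omega^{-1}=I+uu^\top/n .
$$

The quantity $\mathbb E\mathcal K(\xi)$ is an average of the density of $F(\xi)$ over points $y$ with $\|y\|\le t^{10}\varrho$. Write $\xi'=\xi-y$ and $P=u^\top\xi'$. Then $\|\xi'\|^2=\|\xi\|^2+o(N)$ and $P^2/n=\kappa^2N+o(N)$. The conditional density at $y$ is
$$
\phi(0)^q(\nu\sigma^2)^{-q/2}\sigma\exp\Big\{-\frac{\|\xi'\|^2+P^2/n}{2\nu\sigma^2}-\frac{(\nu-1)P}\nu-\frac{(\nu-1)^2\|u\|^2}{2\nu}\Big\}.
$$

Let $\phi_q$ be the $\mathrm N(0,I_q)$ density. The exponent above is nonpositive, $\mathbb E\nu^{-q}\le e^{Cs}$, and $s=o(n/t^2)$. By Cauchy–Schwarz, the event $|\nu-1|>1/t$ contributes at most $\phi_q(\xi)e^{-cn/t^2}$.

On the complementary event, $\nu\sigma^2=1+O(1/t)$. Since $\|\xi'\|^2=q+o(s)$,
$$
-\frac q2\log(\nu\sigma^2)-\frac{\|\xi'\|^2}{2\nu\sigma^2}=-\frac{\|\xi\|^2}2+o(N).
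$$
There the density of $\nu$ is at most $Cn\exp\{-(1-o(1))n(\nu-1)^2/4\}$. The sum of this exponent and $-(\nu-1)P/\nu$ is at most $(1+o(1))P^2/n$. Altogether,
$$
\mathbb E\mathcal K(\xi)\le\phi_q(\xi)\,e^{\kappa^2N/2+o(N)}. \tag{7}
$$

Now put
$$
\mathcal B_\psi=\Big\{\xi:\Big|N^{-1}\sum_{j\in U}v_j\psi(\alpha_j)-M(\psi)\Big|>\delta\Big\},\qquad r_\delta=(r^2+2\delta/b)^{1/2}+2\delta .
$$
Suppose $\xi\notin\mathcal B_{\psi_0}$, so that $\sum v_j\le CN$. Condition on $\hat\epsilon$, with $|\nu-1|\le1/t$, and on $F(\xi)=y$. Splitting $\mathbb R^n$ into the span of $\hat\epsilon$ and its complement gives
$$
\bar A_{UU}=\Big\{\frac{(d-y)(d-y)^\top}{n\nu\sigma^2}-\frac{uu^\top}{n\sigma^2}\Big\}+\Omega^{1/2}\tilde A\,\Omega^{1/2}.
$$
Here $\tilde A=\tilde X^\top\tilde X/n-I$, and $\tilde X$ is an independent $(n-1)\times q$ standard Gaussian matrix.

By (3), $\|W^{1/2}d\|^2\le Cn$. Also $\|W^{1/2}\xi\|^2+\|W^{1/2}y\|^2=o(n)$ and $u=\xi-d$. The term in braces therefore contributes $o(1)$ to $H(\xi)$. Outside probability $e^{-s}$ we have $\|\tilde A\|\le Ct^{-3/2}$. Since $\|\Omega^{1/2}-I\|\le C/t$, dropping $\Omega$ then changes $H(\xi)$ by $O(t^{-1/2})$. Lemma 5 yields
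$$
\mathbb E\big[\mathcal K(\xi)1\{\|H(\xi)\|>r_\delta\}\big]\le\phi_q(\xi)\,e^{\kappa^2N/2-cN},\qquad\xi\in\mathcal T\setminus\mathcal B_{\psi_0}. \tag{8}
$$

**Step 4: the first moment.** By Lemma 4, $\Gamma$ is a sum of products over coordinates. Integrate each factor against $\phi$, and use $x\le e^{x-1}$, (3) and (5). For small fixed real $\omega$,
$$
\int\Gamma e^{\omega\sum v_j\psi(\alpha_j)}\phi_q\le e^{N\{-\kappa^2/2+\omega M(\psi)+C\omega^2+o(1)\}}\sum_{i\ge0}e^{-i\{1-\Theta(\kappa)-C|\omega|-o(1)\}} .
$$
The series is bounded because $\Theta(\kappa)<1$. Taking $\omega=0$, and then small $\omega$ of either sign, gives
$$
\int\Gamma\phi_q\le e^{-\kappa^2N/2+o(N)},\qquad\int_{\mathcal B_\psi\cup\mathcal B_{\psi_0}}\Gamma\phi_q\le e^{-\kappa^2N/2-cN}. \tag{9}
$$

Call $\xi$ *bad* if $\xi\in\mathcal B_\psi\cup\mathcal B_{\psi_0}$ or $\|H(\xi)\|>r_\delta$. By (7)–(9),
$$
\mathbb E\sum_{(U,\theta')}\int_{\mathcal T}\mathcal K\,\Gamma\,1\{\text{bad}\}\,d\xi\le e^{-cN}.
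$$
By Markov's inequality and (6), whp the cube of every fixed point contains a point that is not bad. Since $\delta$ is arbitrary, uniformly over fixed points and in probability,
$$
\|H\|\le r+o(1),\qquad N^{-1}\sum_jv_j\psi(\alpha_j)\to M(\psi). \tag{10}
$$

**Step 5: conclusion.** By (10), all fixed points have positive gap. Lemma 2 then gives uniqueness and bounds both spectral radii by $r+o(1)$. It remains to prove the lower bounds, for which we may assume $\kappa>0$ and $\delta<r$.

Consider any sequence of realizations along which the lemmas hold and (10) holds for a countable dense set of $\psi$, hence for all $\psi$. Setting $w_j=0$ off $U$ changes $H$ by $o(1)$, and we do so. Let $\varsigma_n$ be the sum over $j$ of $v_j/N$ times the spectral measure of $-H$ at the $j$th basis vector. Let $\varsigma$ be a subsequential weak limit, and put $\chi(\zeta)=\int(\zeta-x)^{-1}d\varsigma(x)$. Lemma 3 and (10) give
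$$
\chi(\zeta)=\kappa\int_0^1\frac{1-\kappa V}{\zeta-\chi(\zeta)V}\,d\alpha
$$
for $\zeta\in1+\mathrm i(0,\infty)$. By analyticity this holds on the upper half-plane.

Suppose $\varsigma[r-\delta,\infty)=0$. Then $\chi(\zeta)/\zeta$ is positive and continuous for real $\zeta>r-\delta$, and it vanishes at infinity. As long as it is below $4$, the last equation reads $\zeta^2=R_\kappa(\chi/\zeta)$. It cannot reach $4$, because $R_\kappa(b)\to\infty$ as $b\uparrow4$. So $\zeta^2\ge r^2$ for all $\zeta>r-\delta$, a contradiction. Since $v_j\le1$, it follows that $-H$ has at least $cN$ eigenvalues above $r-2\delta$ along the subsequence. This settles $J_{\rm par}$.

By Lemma 2, $J_{\rm seq}$ is similar to a matrix $\tilde J$ with $\|\tilde J+H\|_F^2=o(N)$. Following Kahan (1975), take a unitary basis in which $\tilde J$ is upper triangular, with diagonal $\Lambda$. Since $H$ is Hermitian, $\|\mathrm{Re}\,\Lambda+H\|_F^2\le2\|\tilde J+H\|_F^2$. By the Hoffman–Wielandt inequality, all but $o(N)$ eigenvalues of $-H$ are within $\delta$ of the real part of an eigenvalue of $\tilde J$. Thus $\rho(J_{\rm seq})\ge r-3\delta-o(1)$. ∎

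## B Proof of Theorem 2

Take $c_0=\min(c_1/8,1/300)$. For part (i), let $\mathcal G$ be the event that every fixed point has gap at least $n^{-c_0}$. The fixed point $z$ is then unique by Lemma 2. For part (ii), let $\mathcal G$ be the event that a fixed point with the two stated properties exists, and select one such $z$ measurably. In both cases intersect $\mathcal G$ with the event (2).

It suffices to prove $\mathbb P(\mathcal G)\to0$, since Lemma 2(c) then supplies the spectral radii in (i). On $\mathcal G$, put
$$
G^0=(I+H)^{-1},\qquad K=(I+AW)^{-1}=I-AW^{1/2}G^0W^{1/2}.
$$
Then $\|K\|\le Ct^2/\mathrm{gap}(z)\le n^{1/200}$.

**Step 1: the fixed point persists.** Let $\delta_n=n^{-1/3}$. Replacing $Y$ by $Y'$ changes $h$ by
$$
\Delta=\delta_nZ'-\{1-(1-\delta_n^2)^{1/2}\}\xi^0,
$$
where $Z'\sim \mathrm N(0,\Sigma)$ given $(X,\epsilon)$. By Markov's inequality, $\|\Delta\|\le n^{0.17}$ and $\|K\Delta\|_4^2\le n^{-0.15}$ with conditional probability $1-o(1)$, uniformly on $\mathcal G$. By (3), the map
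$$
y\mapsto-KA\{\eta(z+K\Delta+y)-\eta(z)-W(K\Delta+y)\}
$$
is then a contraction of the ball $\|y\|\le n^{-0.14}$ into itself. So the data $Y'$ have a fixed point
$$
z'=z+K\Delta+y,\qquad\|y\|\le n^{-0.14},\qquad\|z'-z\|_\infty\le n^{-0.07}. \tag{11}
$$

Suppose $\mathcal G$ also holds for $Y'$. Outside an event of probability $o(1)$, the point selected for $Y'$ is then $z'$. In case (i) this follows from uniqueness. In case (ii), both points lie within $3\gamma_nt^{-6}$ of $z$ in the supremum norm. On that cube the derivative of $z+A\eta(z)$ varies by at most $C\gamma_nt^{-3}=o(1/\|K\|)$, so the map is injective there.

**Step 2: a pathwise integration by parts.** Let $\psi$ be Lipschitz, and write $f(z)=(f_j(z_j))_j$. Define on $\mathcal G$
$$
\mathcal D=\mathrm{tr}\{\mathrm{diag}(f_j')K\Sigma\}-f(z)^\top\xi^0 .
$$
We claim that
$$
\mathbb P(\mathcal G,\ |\mathcal D|>n^{0.9})\to0. \tag{12}
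$$

The functions $f_j'$ are bounded by $Ct$ and are $Ct^2$-Lipschitz. By (11), $f(z')-f(z)=\mathrm{diag}(f_j')K\Delta+O(n^{-0.13})$ in Euclidean norm. Hence $\Xi=\Delta^\top\{f(z)+f(z')\}$ satisfies
$$
\delta_n^{-2}\Xi=2\delta_n^{-1}f(z)^\top Z'-f(z)^\top\xi^0+Z'^\top\mathrm{diag}(f_j')KZ'+O(n^{0.8}).
$$
Given $(X,\epsilon)$, the first term is centered with standard deviation $O(n^{5/6})$. The quadratic form has standard deviation $O(n^{0.51})$. So, on $\mathcal G$, $\delta_n^{-2}\Xi=\mathcal D+o(n^{0.9})$ in probability.

Let $\mathcal G_+=\mathcal G\cap\{\mathcal D>n^{0.9}\}$. The vectors $\epsilon$ and $\epsilon'$ have positive correlation, so they are conditionally independent and identically distributed given a common Gaussian vector. By Jensen's inequality, $\mathcal G_+$ holds for both $Y$ and $Y'$ with probability at least $\mathbb P(\mathcal G_+)^2$.

On that event, outside probability $o(1)$, $z'$ is the point selected for $Y'$ and $\Xi>0$. But $(Y,Y')$ is exchangeable given $X$, and swapping the two responses and their selected points changes the sign of $\Xi$. So also $\Xi<0$ outside probability $o(1)$. This forces $\mathbb P(\mathcal G_+)\to0$. The same argument with $-\psi$ proves (12).

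**Step 3: evaluating the identity.** Apply Lemma 3 with $\lambda=n^{-3c_0}$ and with the weights off $U$ set to zero. This truncation changes $H$ by $O(tn^{-c_1/2})$. Since $\|G^0\|\le n^{c_0}$,
$$
\sum_j|G^0_{jj}-g_j|\le Cn^{1-c_0}. \tag{13}
$$
For the truncated weights, $\zeta g_j=1+kw_jg_j$. Lemma 3 and Cauchy–Schwarz then give $\sum_j|1-G^0_{jj}|\le Cs$. Also $\sum_j\alpha_j\le2s$.

We have $K_{jj}=G^0_{jj}$, and $KAW=I-K$ gives $(KA)_{jj}=(1-G^0_{jj})/w_j$. Consequently,
$$
\begin{aligned}
\mathrm{tr}\{\mathrm{diag}(f_j')K\Sigma\}&=\frac1t\sum_j(w_j-\alpha_j)\psi(\alpha_j)\Big\{\Big(1-\frac\tau{a_j}\Big)G^0_{jj}+\frac{1-G^0_{jj}}{w_j}\Big\}\\
&=t\sum_jv_jG^0_{jj}\psi(\alpha_j)+O(N).
\end{aligned}
$$
Combine this with (12), (13) and Lemma 1(c). On $\mathcal G$, outside probability $o(1)$,
$$
N^{-1}\sum_{j\in U}v_jg_j\psi(\alpha_j)=\kappa\int_0^1\psi+o(1). \tag{14}
$$
Because $G^0_{jj}>0$, (13) shows that the same holds with $|g_j|$ in place of $g_j$.

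**Step 4: the contradiction.** Taking $\psi=1$ in (14) and using Lemma 3 gives $t^2k=\kappa+o(1)$. Thus $1/g_j=1-\kappa V(\alpha_j)+o(1)$ uniformly on $U$.

The integral $\kappa\int_0^1V/|1-\kappa V|$ equals $\Theta(\kappa)>1$ when $\kappa_*<\kappa<4$, and it is infinite when $\kappa\ge4$. So there is $\delta>0$ for which $\psi=V/(|1-\kappa V|+\delta)$ satisfies $\kappa\int\psi>1$. For this $\psi$ we have $v_j|g_j|\ge\psi(\alpha_j)-o(1)$. Lemma 3 and (14) now give
$$
1+o(1)\ge N^{-1}\sum_{j\in U}v_j^2|g_j|^2\ge\kappa\int_0^1\psi-o(1).
$$
This is impossible for large $n$. Hence $\mathbb P(\mathcal G)\to0$. ∎

## C Auxiliary results

Lemmas 1–3 hold for every value of $\kappa$.

**Lemma 1.** *Fix a continuous $\psi$. Whp, every fixed point has a set $U\supset S$ with $|U\setminus S|\le Cst^{-3}\log t$ such that, uniformly over fixed points:*

*(a) $\alpha_j,w_j,|u_j|\le n^{-c_1}$ for $j\notin U$;*

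*(b) $\|\xi_U-\xi^0_U\|^2=o(s)$ and $\|\xi_U\|^2=s+o(s)$;*

*(c) $f(z)^\top\xi^0=\{\kappa\int\psi+o(1)\}Nt$;*

*(d) $\xi_U^\top u_U=\{\kappa+o(1)\}Nt^2$.*

*Proof.* Let $T=\{j\notin S:|z_j|>(1-c_1)t\}$ and $U=S\cup T$. Part (a) follows from the formula for $\alpha_j$ and $t^2\ge2\log n$.

Write (1) as $(I+A)u=\xi^0-d-\tau D^{-1}\vartheta$ and multiply by $u$. For some $c\le1$,
$$
c\|u\|^2\le\sum_ju_j(\xi_j^0-d_j)+C\|u\|.
$$
The indices in $S$ contribute at most $Ct\sqrt s\|u\|$. Those outside $U$ contribute at most $Ctn^{1-c_1}$. For $j\in T$, the numbers $u_j$ and $d_j$ have the same sign and sum to $z_j$, so $cu_j^2/2+u_jd_j\ge c't|u_j|$ for a constant $c'>0$. Therefore
$$
\frac c2\|u\|^2\le\big\{Ct\sqrt s+\|(|\xi^0|-c't)_+\|\big\}\|u\|+Ctn^{1-c_1}.
$$
By Markov's inequality, $\|(|\xi^0|-c't)_+\|^2\le s$ whp. Hence $\|u\|^2\le Cst^2$.

For $j\in T$, (1) and (2) give $|(Au)_j|\ge c_1t$. It follows that $|T|\le Cs$. Then (2) and (a) give $\|(Au)_U\|^2\le Cst^{-1}\log t$. This improves the bound to $|T|\le Cst^{-3}\log t$ and proves the first half of (b). The second half follows from $\|\xi_T^0\|^2\le t^2|T|=o(s)$ and the law of large numbers for $Z_S$.

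For (c), indices outside $S$ contribute $o(s)$, because $t|T|=o(s)$ and $|f_j(z_j)|\le C|u_j|$ off $U$. Fix $\delta>0$. By (b) and the law of large numbers, all but $O(\delta s)$ indices in $S$ satisfy
$$
|\xi_j-Z_j|\le\delta/2,\qquad\big||\theta_j+Z_j|-t\big|\ge2\delta .
$$
For these indices, since $\vartheta_j=\theta_j\{1+O(n^{-2/5})\}$, (4) gives
$$
f_j(z_j)=\mathrm{sgn}(\theta_j+Z_j)1\{|\theta_j+Z_j|>t\}\int\psi+o(1).
$$
By Cauchy–Schwarz, making this substitution throughout $S$ costs $O(\sqrt\delta\,s)$. Since
$$
\mathbb E\big[Z_j\,\mathrm{sgn}(\theta_j+Z_j)1\{|\theta_j+Z_j|>t\}\big]=\phi(t-\theta_j)+\phi(t+\theta_j),
$$
Chebyshev's inequality proves (c).

For (d), take $\psi=1$ and put $B_j(z)=\int_0^z(1-\alpha_j)$. This function is 1-Lipschitz and bounded by $Ct$, and $u_j=\xi_j+tf_j(z_j)-B_j(z_j)$. By (b),
$$
\sum_{j\in U}\xi_jB_j(z_j)=\sum_{j\in S}\xi_j^0B_j(\vartheta_j)+o(st).
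$$
Given $X$, the last sum is centered Gaussian with variance $O(st^2)$, so it is $o(st)$ whp. Now apply (b) and (c). ∎

**Lemma 2.** *(a) A fixed point always exists. It is unique if all fixed points have positive gap.*

*(b) Whp, at every fixed point $J_{\rm par}$ is similar to $-H$, and $J_{\rm seq}$ is similar to*
$$
\tilde J=I-(I+E)^{-1}(I+H)=-H+(I+E)^{-1}E(I+H),
$$
*where $\|E\|=o(1)$ and $\|E\|_F^2=o(N+\sum v_j)$.*

*(c) Fix $c>0$. Whp, at every fixed point with gap at most $n^{-c}$, both spectral radii are at least $1-n^{-c/2}$.*

*Proof.* (a) The map $z+A\eta(z)$ is a bounded perturbation of $(I+A)z$, and $I+A\succ0$. It is therefore proper and has degree one. Its Jacobian determinant is $\det(I+H)$. If this is positive at every solution, there is exactly one solution.

(b) Conjugate by $W^{1/2}$ and put $E=W^{1/2}LD_\alpha W^{-1/2}$. Bisect $U$ repeatedly, respecting its order. This writes $L_{UU}$ as a sum of block diagonal matrices, where the blocks at level $i$ are submatrices of $A$ on $O(2^{-i}|U|)$ indices. Summing the bounds in (2) gives $\|L_{UU}\|^2\le Ct^{-3}\log t$. The same argument gives $\|L\|\le C$. Since $D_\alpha W^{-1/2}\preceq D_\alpha^{1/2}$, Lemma 1(a) gives
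$$
\|E\|\le t\|L_{UU}\|+n^{-c},\qquad\|E\|_F\le t\Big(\sum v_j\Big)^{1/2}\|L_{UU}\|+n^{1/2-c}.
$$

(c) The claim for $J_{\rm par}$ is immediate. Put $P=I+H$. If $P$ is singular, then $\tilde J$ has eigenvalue one.

Suppose $P$ is nonsingular with a negative eigenvalue. For $0\le x\le1$, each eigenvalue of $(I+xE)^{-1}P$ is nonzero and has the form $y^*Py/y^*(I+xE)y$. The numerator is real and the denominator has positive real part. So no eigenvalue crosses the imaginary axis as $x$ varies, and $\rho(\tilde J)>1$.

Finally suppose $P\succ0$. Hölder's inequality for Schatten norms gives, for each fixed integer $l\ge1$,
$$
\big|\mathrm{tr}\{P^{-1}(I+E)\}^l-\mathrm{tr}P^{-l}\big|\le\{(1+\|E\|)^l-1\}\,\mathrm{tr}P^{-l}\le\tfrac12\mathrm{tr}P^{-l}.
$$
Thus $(I+E)^{-1}P$ has an eigenvalue of modulus at most $(2p)^{1/l}n^{-c}$. Take $l>2/c$. ∎

The next lemma is uniform in $W$, so it applies to weights that depend on the data.

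**Lemma 3.** *Whp the following holds for all diagonal $0\preceq W\preceq t^2I$ with at most $2s$ nonzero entries, and all $\zeta=1+\mathrm i\lambda$ with $n^{-1/100}\le\lambda\le t^{10}$. Let $H$ be $W^{1/2}AW^{1/2}$ or $W^{1/2}\bar AW^{1/2}$, and put*
$$
G=(\zeta+H)^{-1},\quad k=n^{-1}\mathrm{tr}\{G(W+H)\},\quad g_j=(\zeta-kw_j)^{-1},\quad m=n^{-1}\sum_jw_jg_j .
$$
*Then*
$$
\sum_j|G_{jj}-g_j|\le n^{4/5},\quad|k|\le Ct^{-3/2},\quad m=\frac k{1-k}+O(n^{-1/6}),\quad\frac1N\sum_jv_j^2|g_j|^2\le1+o(1).
$$

*Proof.* Since $W+H\succeq0$, we have $\mathrm{Im}\,k\le0$ and $|g_j|\le1/\lambda$. First take $\bar A$, and fix $W$ and $\lambda$. Schur's formula gives
$$
1/G_{jj}=\zeta+w_j(\|\bar X_j\|^2-1)-w_j\bar X_j^\top B^{(j)}\bar X_j .
$$
Here $B=\bar XW^{1/2}GW^{1/2}\bar X^\top$, and $B^{(j)}$ is the same matrix formed without column $j$. When $\|\bar X\|\le3$, both have norm at most $9t^2/\lambda$. Their difference has rank at most one, and $\mathrm{tr}B=nk$. As $B^{(j)}$ is independent of $\bar X_j$, the Hanson–Wright inequality gives $\sum_j|G_{jj}-g_j|\le n^{0.55}$ whp.

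On the convex set $\|\bar X\|\le3$, the resolvent identity shows that this sum is $n^{0.55}$-Lipschitz in $\bar X$ for the Frobenius norm. It is thus $n^{0.05}$-Lipschitz in $X$. Gaussian concentration, applied to a Lipschitz extension, gives
$$
\mathbb P\Big(\sum_j|G_{jj}-g_j|>n^{3/4},\ \|\bar X\|\le3\Big)\le e^{-cn^{1.4}}.
$$
A net of mesh $n^{-10}$ for $(W^{1/2},\lambda)$ has $e^{O(n\log n)}$ points, so a union bound proves the first claim. By (2), replacing $\bar A$ by $A$ changes the sum by at most $n^{0.7}$.

Next, $nk=\sum_j(w_jG_{jj}+1-\zeta G_{jj})$. Substituting $g_j$ for $G_{jj}$ gives $(1-k)(1+m)=1+O(t^{10}n^{-1/5})$. Since $|k|\le Ct^2/\lambda$,
$$
k=1-(1+m)^{-1}+O(n^{-1/6}).
$$
Put $q_2=n^{-1}\sum w_j^2|g_j|^2=N^{-1}\sum v_j^2|g_j|^2$. Taking imaginary parts in the definition of $m$ and in the last display gives
$$
q_2(\lambda t^{-2}+|\mathrm{Im}\,k|)\le|\mathrm{Im}\,m|\le|1+m|^2(|\mathrm{Im}\,k|+Cn^{-1/6}).
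$$
Hence $q_2\le|1+m|^2$. By Cauchy–Schwarz, $|m|\le(2s/n)^{1/2}|1+m|$, so $|m|\le Ct^{-3/2}$. The remaining claims follow. ∎

**Lemma 4.** *Let $\kappa<4$ and $\zeta=1+\mathrm it^{-3/4}$. Whp, for all $U$ with $|U|\le2s$ and all weights with $0<v_j\le1/4+Ct^{-2}$ on $U$,*
$$
|\det(\zeta+W^{1/2}\bar A_{UU}W^{1/2})|\le e^{o(N)}\Gamma,
$$
*where*
$$
\Gamma=e^{\kappa^2N/2}\sum_{i=0}^\infty e^{-(1-t^{-1/4})i}\prod_{j\in U}\Big\{1-\kappa v_j+\frac{v_j}{\sqrt t}+\frac iN\,\frac{v_j^2}{1-\kappa v_j}\Big\}.
$$

*Proof.* Write $H=W^{1/2}\bar A_{UU}W^{1/2}$, and let $k=k(\zeta)$ be as in Lemma 3. Compare $\log\det(\zeta+H)$ with
$$
\sum_{j\in U}\log(\zeta-kw_j)-n\{k+\log(1-k)\}.
$$
Their derivatives in $\zeta$ are $\sum_U G_{jj}$ and $\sum_U g_j+nk'\{k/(1-k)-m\}$. By Lemma 3, these differ by at most $n^{5/6+o(1)}$ for $t^{-3/4}\le\lambda\le t^{10}$. At $\lambda=t^{10}$, both functions have real part $|U|\log|\zeta|+o(N)$. Integrate down to $\lambda=t^{-3/4}$ and use $n|k|^3=o(N)$. With $\chi=t^2k$, this gives
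$$
\log|\det(\zeta+H)|=\sum_{j\in U}\log|\zeta-\chi v_j|+\tfrac N2\mathrm{Re}\,\chi^2+o(N).
$$

Put $\chi_1=t^2m$. Then $|\chi_1-\chi|\le C/t$ and $|\chi|\le C\sqrt t$. The numbers $\zeta_j=\zeta+(\chi_1-\chi)v_j$ have positive imaginary part. The last display equals $\mathrm{Re}\,\Psi(\chi_1)+o(N)$, where
$$
\Psi(\omega)=\sum_{j\in U}\log(\zeta_j-\omega v_j)+N\omega^2/2 .
$$
By the definition of $m$, the point $\chi_1$ is an exact critical point of $\Psi$ in the lower half-plane.

There is no other. At any such critical point, taking imaginary parts gives $\sum v_j^2/|\zeta_j-\omega v_j|^2<N$. Two distinct ones would satisfy $\sum v_j^2/\{(\zeta_j-\omega v_j)(\zeta_j-\omega'v_j)\}=N$, contrary to Cauchy–Schwarz.

For real $x$, the function
$$
y^{-1}\partial_y\mathrm{Re}\,\Psi(x-\mathrm iy)=\sum_j\frac{v_j(v_j+y^{-1}\mathrm{Im}\,\zeta_j)}{|\zeta_j-(x-\mathrm iy)v_j|^2}-N
$$
decreases strictly from $\infty$ to $-N$ on $y>0$. So $\max_{y\ge0}\mathrm{Re}\,\Psi(x-\mathrm iy)$ is attained at a unique positive $y$. This maximum is differentiable in $x$ and tends to infinity with $|x|$. Its minimizer gives a critical point of $\Psi$, which must be $\chi_1$. Hence
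$$
\mathrm{Re}\,\Psi(\chi_1)\le\max_{y\ge0}\Big\{\sum_j\log|\zeta_j-(\kappa-\mathrm iy)v_j|+\tfrac N2(\kappa^2-y^2)\Big\}.
$$

Finally, the inequality $(a^2+a'^2)^{1/2}\le a+a'^2/(2a)$, valid for $a>0$, gives
$$
|\zeta_j-(\kappa-\mathrm iy)v_j|\le1-\kappa v_j+\frac{Cv_j}t+\frac{(1+t^{-1/4})y^2v_j^2}{2(1-\kappa v_j)}+Ct^{-5/4}.
$$
The last term changes the product over $j$ by a factor $e^{o(N)}$. Rounding $(1+t^{-1/4})Ny^2/2$ up to an integer $i$ finishes the proof. ∎

**Lemma 5.** *Let $\tilde X$ be an $(n-1)\times q$ standard Gaussian matrix with $q\le2s$, and let $\tilde A=\tilde X^\top\tilde X/n-I$. Fix $b\in(0,4)$ and $r_1,\delta>0$. Suppose $W$ is deterministic, with $0\le v_j\le1/4+Ct^{-2}$ and $\sum_jv_j/(1-bv_j)\le Nbr_1^2$. Then, for large $n$,*
$$
\mathbb P(\|W^{1/2}\tilde AW^{1/2}\|>r_1+\delta)\le e^{-cN}.
$$

*Proof.* The norm is $CN^{-1/2}$-Lipschitz in $\tilde X$ on the convex set $\|\tilde X\|\le3\sqrt n$, whose complement has probability at most $e^{-cn}$. By concentration, it suffices to bound the norm by $r_1+o(1)$ in probability.

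Bartlett's decomposition writes $\tilde X^\top\tilde X=TT^\top$, with $T$ lower triangular. The entries below the diagonal are independent standard normals, and $T_{jj}^2\sim\chi^2_{n-j}$. Whp the strictly lower part has norm $O(\sqrt s)$, and $T_{jj}/\sqrt n=1+O(t^{-3})$ for all $j$. After adding a negligible independent diagonal, we obtain $t^2\tilde A=O_q+O(1/t)$ in operator norm. Here $O_q$ is a Gaussian orthogonal ensemble matrix with off-diagonal variance $1/N$.

For a unit vector $y$ put $x_j=v_j^{1/2}y_j$, and let $Z\sim\mathrm N(0,I_q)$. The squared $L^2$ increments of $2N^{-1/2}\|x\|Z^\top x$ exceed those of $x^\top O_qx$ by
$$
N^{-1}\{2(\|x\|^2-\|x'\|^2)^2+4(\|x\|\|x'\|-x^\top x')^2\}\ge0 .
$$
By Cauchy–Schwarz,
$$
4\|x\|^2(Z^\top x)^2\le4\|x\|^2(1-b\|x\|^2)\sum_j\frac{v_jZ_j^2}{1-bv_j}\le\frac1b\sum_j\frac{v_jZ_j^2}{1-bv_j}.
$$
The Sudakov–Fernique inequality gives $\mathbb E\max_yx^\top O_qx\le r_1$. The same bound holds for $-O_q$, and Gaussian concentration completes the proof. ∎
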